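\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,algorithm,algorithmic,times,fullpage}
\allowdisplaybreaks

\newcommand{\bp}{{\bf p}}
\newcommand{\bq}{{\bf q}}
\newcommand{\br}{{\bf r}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bg}{{\bf g}}
\newcommand{\ba}{{\bf a}}
\newcommand{\bl}{{\bm\ell}}
\newcommand{\rb}{\bar r}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RE}{\mathrm{RE}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\epsilon}
\newcommand{\tO}{\tilde O}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Achieving All with the Competitor's Own Regret: SketchHedge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
AdaNormalHedge \citep{LS15} bounds the regret to a mixture $\bu$ of experts in terms of $\sum_{t,i}u_i|r_{t,i}|$, which can grow linearly even when the player predicts exactly $\bu$. We ask for the best bound in terms of the instantaneous regrets $\rb_t=\bu\cdot\br_t$ to the mixture itself, and we determine it up to logarithmic factors. For a fixed mixture of $k$ out of $N$ experts, the answer is $(\sum_t\min\{1,k\rb_t^2\})^{1/2}$. If the mixture moves a total distance $P$, each round adds $P\min\{1,\sqrt k|\rb_t|\}$ to the sum. One deterministic algorithm achieves this for all $k$ and $P$ at once, with an additive term $\sqrt k(1+P)$, and a lower bound matches it at every magnitude of $\rb_t$. The result also holds for online convex optimization, with $k$ the dimension. It contains the zeroth, first and second order bounds known for $\rb_t$ and can be polynomially smaller than all of them. For example, if all but $Z$ unknown rounds are exp-concave, it gives regret $\tO(k+\sqrt Z)$ from gradients alone, where a second order bound gives $\tO(k+\sqrt{kZ})$. The algorithm is explicit but not computationally efficient.
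\end{abstract}

\section{Introduction}
In prediction with expert advice, a player repeatedly spreads weight over $N$ experts and tries to do nearly as well as a competitor chosen in hindsight. Many guarantees for easy data come from a single kind of inequality, which bounds the total regret by the sizes of the instantaneous regrets $r_{t,i}$. AdaNormalHedge \citep{LS15} uses $\sum_t|r_{t,i}|$, while Adapt-ML-Prod \citep{GSE14} and Squint \citep{KE15} use $\sum_t r_{t,i}^2$.

When the competitor is a mixture $\bu$, these algorithms charge for its components one at a time. In the bound of AdaNormalHedge the absolute value sits inside the average, as $\sum_i u_i|r_{t,i}|$. This misses the usual reason for mixing. If one expert forecasts too high and another too low, their average may be perfect and the player may have found it, yet the bound keeps growing. What does it cost to move the absolute value outside? More generally, {\it what is the smallest function $\phi$ such that the regret can be bounded by $(\sum_t\phi(|\rb_t|))^{1/2}$, where $\rb_t=\bu_t\cdot\br_t$?}

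For competitors that mix at most $k$ experts at a time and move a total $\ell_1$ distance $P$, we show that the answer, up to logarithmic factors and an additive term, is
\begin{equation}\label{eq:phi}
\phi(x)=\min\{1,kx^2\}+P\min\{1,\sqrt k\,x\}.
\end{equation}
Our algorithm, SketchHedge, needs to know neither $k$ nor $P$. The formula says three things.
\begin{enumerate}
\item The price of mixing depends on the competitor, and $N$ enters only through a logarithm. For a fixed competitor, moving the absolute value outside multiplies the regret bound by $k^{1/4}$.
\item The function saturates. A round with large $|\rb_t|$ costs no more than it does in the worst-case bound. One can thus take the better of the worst-case and second order bounds {\it separately on each round}, in hindsight.
\item Movement is paid for at first order. AdaNormalHedge uses the exponent $1$ in $\sum_t|r_{t,i}|^d$ because its analysis breaks at $d=2$. For the regret to a moving mixture, $d=1$ is the largest exponent that any algorithm can have.
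\end{enumerate}

Section~\ref{sec:alg} gives the algorithm and a general bound in terms of relative entropy. Section~\ref{sec:main} derives \eqref{eq:phi} and the matching lower bound. We then give two applications: convex losses whose curvature is unknown and sometimes absent (Section~\ref{sec:convex}), and averages of prunings of a decision tree (Section~\ref{sec:tree}).

\paragraph{Related work.}
The closest result is due to \citet{S26}, who builds on \citet{G26}. For a fixed competitor and losses in $[0,1]^N$, his theorem gives regret $O(B+\sqrt{B\sum_t[-\rb_t]_+})$ with $B=\sqrt N\ln N$. On the Euclidean ball in $\mathbb R^n$ it gives $B=\sqrt n$. So the fourth root was known for fixed, dense competitors. MetaGrad \citep{EK16} gives $\tO(N+\sqrt{N\sum_t\rb_t^2})$, and a second order expert algorithm run on a net of sparse mixtures replaces $N$ by $k$ \citep[see][]{GW18}. Up to logarithmic factors, each of these follows by bounding $\min\{1,kx^2\}$ by a power of $x$. Sakaue's algorithm and MetaGrad run in polynomial time, and Sakaue's bound has no $\ln T$ factor. Ours has neither property.

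We borrow several tools. Chaining was used in online learning by \citet{RS14} and \citet{GG15}, and was combined with relative entropy by \citet{AB07}. Our bets are those of Prod \citep{CMS07}, mixed over learning rates as in Squint. Choosing a forecast so that a family of tests cannot gain is defensive forecasting \citep{VTS05,CV10}. Approximating a mixture by sampling is Maurey's argument, and \citet{W26} replace a moving competitor by an unbiased random one that rarely changes. The new step is a chain in which each link vanishes on the rounds where $|\rb_t|$ is below its scale.

\section{The Expert Problem and AdaNormalHedge}
We allow experts to sleep \citep{FSSW97}. On round $t=1,\dots,T$, a nonempty set $E_t\subseteq[N]$ of awake experts is announced and the player picks a distribution $\bp_t$ on $E_t$. Having seen $\bp_t$, the adversary picks losses $\ell_{t,i}\in[0,1]$. Let $r_{t,i}=\bp_t\cdot\bl_t-\ell_{t,i}$ for $i\in E_t$, and $r_{t,i}=0$ otherwise. Then $\bp_t\cdot\br_t=0$, and $\br_t$ lies in the set $\cR_t$ of vectors in $[-1,1]^N$ that vanish outside $E_t$. In the {\it standard setting}, $E_t=[N]$ for all $t$.

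A {\it competitor} is a sequence $\bu_{1:T}$ in $[0,1]^N$ with $\sum_{i\in E_t}u_{t,i}=1$ for all $t$. We write
\[
\rb_t=\bu_t\cdot\br_t,\qquad R(\bu_{1:T})=\sum_t\rb_t,\qquad \bar C=\sum_t|\rb_t|,\qquad \bar L=\sum_t[-\rb_t]_+ .
\]
We call $\bu_{1:T}$ a {\it $(k,P)$-competitor} if each $\bu_t$ has at most $k$ positive awake coordinates and $\sum_{t=1}^T\|\bu_t-\bu_{t-1}\|_1\le P$. Here $\bu_0$ may be any nonnegative vector with at most $k$ nonzero coordinates and $\|\bu_0\|_1\le1$. In the standard setting one takes $\bu_0=\bu_1$, so a fixed mixture has $P=0$.

For a fixed mixture and a prior $\bq$, AdaNormalHedge has regret about $(\RE(\bu\,\|\,\bq)\sum_{t,i}u_i|r_{t,i}|)^{1/2}$. Its time-varying version has regret $\tO(((1+P)\sum_{t,i}u_{t,i}|r_{t,i}|)^{1/2})$. The double sums are at least $\bar C$, and can be of order $T$ when $\bar C=0$.

\paragraph{Notation.}
$\RE$ is relative entropy, $[x]_+=\max\{x,0\}$, and $\tO$ hides powers of $\ln(NT)$. Let $\psi(x)=\min\{1,\sqrt k\,x\}$, so that $\phi=\psi^2+P\psi$. Let $J=\lceil\log_2T\rceil$ and $\eps_j=2^{-j}$. We assume that $T\ge2$ is known. The doubling trick removes this assumption from Theorems~\ref{thm:main} and~\ref{thm:ball} at the cost of another factor $\ln T$.

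\section{A New Algorithm: SketchHedge}\label{sec:alg}
A {\it sketch} is a sequence $\bv=\bv_{1:T}$ of vectors in $\mathbb R^N$, meant as a rough description of a competitor. The algorithm takes a prior $Q$ on a finite set of sketches. A distribution $\rho$ on sketches is {\it $\eps$-accurate} for $\bu_{1:T}$ if
\[
\Pr_{\bv\sim\rho}\big[\,|(\bv_t-\bu_t)\cdot\br|>\eps\,\big]\le T^{-2}\qquad\text{for every $t$ and every $\br\in\cR_t$.}
\]
Let $H(\eps)$ be the minimum of $\RE(\rho\,\|\,Q)$ over such $\rho$, or infinity if there is none. It measures the information needed to describe the competitor to accuracy $\eps$.

The algorithm bets on the difference between a fine sketch and a coarse one. A {\it test} is a tuple $\theta=(j,\eta,\bv,\bv')$ with $j\in[J]$ and $\eta\in\{\eps_1,\dots,\eps_J\}$. Its prior weight is $\mu_\theta=Q(\bv)Q(\bv')/J^2$. With the soft threshold $S_a(y)=\mathrm{sign}(y)[|y|-a]_+$, its payoff on round $t$ is the function
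\[
z_{t,\theta}(\br)=\frac{S_{2\eps_j}(\bv_t\cdot\br)-S_{4\eps_j}(\bv'_t\cdot\br)}{5\eps_j},\qquad\text{clipped to $[-1,1]$.}
\]
These payoffs are not linear in $\br$, so they cannot be used directly as weights on experts. The algorithm first prices them by a forecast of $\br_t$. Call a distribution $\pi$ on $\cR_t$ {\it fair} if every coordinate of $\E_\pi[\br]$ is at most zero. Algorithm~\ref{alg} gives the full procedure, where $\eta$ always denotes the learning rate of the test $\theta$.

\begin{algorithm}[t]
\caption{SketchHedge}\label{alg}
\begin{algorithmic}
\STATE {\bf Input:} a prior $Q$ on a finite set of sketches.
\STATE {\bf Initialize:} $W_{0,\theta}=1$ for every test $\theta$.
\FOR{$t=1$ {\bf to} $T$}
\STATE Let $\pi_t$ maximize $\sum_\theta\mu_\theta W_{t-1,\theta}\ln(1+\eta\,\E_\pi[z_{t,\theta}])$ over fair $\pi$.
\STATE Define $e_{t,\theta}(\br)=(1+\eta z_{t,\theta}(\br))/(1+\eta\,\E_{\pi_t}[z_{t,\theta}])$.
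\STATE Find $\bw_t\ge0$, supported on $E_t$, with $\sum_\theta\mu_\theta W_{t-1,\theta}\,e_{t,\theta}(\br)\le1+\bw_t\cdot\br$ for all $\br\in\cR_t$.
\STATE Predict $\bp_t\propto\bw_t$ (any prediction will do if $\bw_t=0$) and observe $\br_t$.
\STATE Set $W_{t,\theta}=W_{t-1,\theta}\,e_{t,\theta}(\br_t)$ for every $\theta$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:chain}
SketchHedge is well defined. For any competitor, let $H_j=H(\eps_j)+\ln J+1$, and let $T_j$ be the number of rounds with $|\rb_t|>\eps_j$. Then for every $J'\in[J]$,
\[
R(\bu_{1:T})\le 25\sum_{j=1}^{J'}\eps_j\Big(\sqrt{H_jT_j}+H_j\Big)+6\eps_{J'}T+12 .
\]
\end{theorem}

With $T$ in place of $T_j$, this would be an ordinary entropy integral. The gain is that the information needed at scale $\eps_j$ is charged only on rounds whose regret reaches that scale. Since $\sum_j\eps_jT_j\le2\bar C$, the theorem splits the cumulative magnitude of the regrets into layers and gives each layer its own relative entropy.

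The number of tests is exponential for the priors we use. Our results therefore determine which guarantees are possible, and we do not know whether \eqref{eq:phi} can be achieved in polynomial time.

\paragraph{Proof sketch of Theorem~\ref{thm:chain}.}
The optimality of $\pi_t$ says that the tests cannot gain in expectation under any fair distribution. By duality their gain is bounded by a nonnegative linear function $\bw_t\cdot\br$, which the prediction makes zero. So the total wealth stays below one, and this limits how far the payoffs can exceed their prices. Now draw an accurate sketch at each scale. The scaled payoffs of consecutive pairs telescope to about $\bu_t\cdot\br$, and the thresholds make the $j$th payoff vanish when $|\bu_t\cdot\br|\le\eps_j$. The telescoping holds for every $\br\in\cR_t$, and all tests are priced by the same $\pi_t$. Hence the prices telescope as well, to about $\bu_t\cdot\E_{\pi_t}[\br]\le0$. Appendix~\ref{app:chain} has the complete proof.

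\section{Sparse and Time-Varying Competitors}\label{sec:main}
\subsection{One Bound for All Competitors}
We use a prior that favors sketches with few changes. Let $\lambda=\ln(2T^2)$, and let $G$ be the smallest power of two with $G\ge24\lambda T^2$. The sketches are all sequences with entries in $\{0,1/G,\dots,1\}$. Let $s(\bv)$ count the pairs $(t,i)$ with $v_{t,i}\ne v_{t-1,i}$, where $\bv_0=0$, and set $Q(\bv)\propto(NTG)^{-s(\bv)}$.

\begin{theorem}\label{thm:main}
With this prior there is an $A=O(\ln^3T\,\ln(NT))$, $A\ge 1$, such that for all $k$, all $P$ and all $(k,P)$-competitors, SketchHedge ensures
\begin{equation}\label{eq:main}
R(\bu_{1:T})\le\sqrt{A\sum_{t=1}^T\phi(|\rb_t|)}+A\min\Big\{\sqrt k\,(1+P),\ \sqrt{T(1+P)}\Big\}.
\end{equation}
\end{theorem}

The proof (Appendix~\ref{app:main}) rounds each coordinate of the competitor with a random offset that is fixed over time. This gives $\eps^2H(\eps)=\tO(\phi(\eps))$.

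The bound is never worse than $\tO(\sqrt{T(1+P)})$. In the standard setting it also recovers the time-varying bound of \citet{LS15} for distributions, up to logarithmic factors and an additive $\tO(1+P)$. Indeed, coupling consecutive $\bu_t$ optimally writes the competitor as an average of sequences of single experts with mean movement at most $P$. One then applies \eqref{eq:main} to each with $k=1$ and uses the Cauchy--Schwarz inequality.

\paragraph{Comparison to previous work.}
Table~\ref{tab} lists the earlier bounds. Ours is stronger than their minimum even when $k=N$ and $P=0$. Suppose $|\rb_t|$ is of constant order on $Z\ge N$ rounds and zero on the rest, with $T$ very large. The best earlier bound in terms of $\rb_t$ is of order $N^{1/4}\sqrt Z$, whereas \eqref{eq:main} gives $\tO(\sqrt Z)$.

\begin{table}[t]
\caption{Regret to a $(k,P)$-competitor in the standard setting, without logarithmic factors}\label{tab}
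\begin{center}\footnotesize
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c|c|c|c|}
\hline
Algorithm & Fixed competitor & Added for movement & Efficient?\\ \hline
SketchHedge (this work) & $\sqrt{\sum_t\min\{1,k\rb_t^2\}}+\sqrt k$ & $\sqrt{P\sum_t\min\{1,\sqrt k|\rb_t|\}}+\sqrt kP$ & No\\ \hline
\citet{S26} & $N^{1/4}\sqrt{\sum_t|\rb_t|}+\sqrt N$ & not covered & Yes\\ \hline
MetaGrad & $\sqrt{N\sum_t\rb_t^2}+N$ & not covered & Yes\\ \hline
Squint on a net & $\sqrt{k\sum_t\rb_t^2}+k$ & not covered & No\\ \hline
AdaNormalHedge.TV & $\sqrt{\sum_{t,i}u_i|r_{t,i}|}$ & $\sqrt{P\sum_{t,i}u_{t,i}|r_{t,i}|}$ & Yes\\ \hline
\end{tabular}
\end{center}
\end{table}

\subsection{A Matching Lower Bound}
The right side of \eqref{eq:main} depends on the predictions, so a player might satisfy a smaller bound by making $|\rb_t|$ large on purpose. Our adversary prevents this by keeping every $|\rb_t|$ below a chosen level, whatever the player does.

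\begin{theorem}\label{thm:lower}
Consider any player in the standard setting, and let $2\le k\le N$ and $P\ge0$.
\begin{enumerate}
\item For every $\eps\in(0,1]$ there are a randomized adversary and a $(k,P)$-competitor, chosen in hindsight, such that $|\rb_t|\le\eps$ on every round and
$\E[R(\bu_{1:T})]\ge\frac1{23}\min\{\eps T,\sqrt{T\phi(\eps)}\}$.
\item If $T\ge k(1+P)$, there are an adversary and a $(k,P)$-competitor with $\bar L=0$ and $R(\bu_{1:T})\ge\sqrt k(1+P)/32$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. By the first part, any nondecreasing function that can replace $A\phi$ under the square root in \eqref{eq:main} is $\Omega(\phi(\eps))$ at each $\eps$, once $T$ is large enough for the additive term to be negligible.

This also settles the bounds of the form $(B\sum_t|\rb_t|^d)^{1/2}$. For a fixed competitor and $d\in[0,2]$ we have $\phi(x)\le k^{d/2}x^d$, with equality at $x=k^{-1/2}$. So the right coefficient is $B=k^{d/2}$, up to logarithmic factors. For a moving competitor and $d\le1$, it is $k^{d/2}(1+P)$. For $d>1$ the coefficient must be polynomial in $T$, even when $k=N=2$ and $P=1$. Indeed, taking $\eps=T^{-1/(2d-1)}$ shows that a bound $(B\sum_t|\rb_t|^d)^{1/2}+B$ forces $B=\Omega(T^{(d-1)/(2d-1)})$.

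\section{Convex Losses}\label{sec:convex}
\subsection{Small Loss, Noise and Curvature}
Under a convex loss a mixture can be much better than any single expert. Let the player suffer $f_t(\bp_t)$, where $f_t$ is a convex function of the awake weights, and let $\bl_t$ be a subgradient at $\bp_t$. We assume that its coordinates lie in $[0,1]$ after adding a common constant. Then $f_t(\bp_t)-f_t(\bu_t)\le\rb_t$. The first two parts of the next theorem follow the arguments of \citet{GSE14} and \citet{LS15}. The third uses the full shape of $\phi$.

\begin{theorem}\label{thm:imp}
Suppose an algorithm guarantees \eqref{eq:main}. Fix a $(k,P)$-competitor and let $B=A\sqrt k(1+P)$.
\begin{enumerate}
\item $R(\bu_{1:T})\le\sqrt{B\bar C}+B$ and $R(\bu_{1:T})\le\sqrt{2B\bar L}+3B$.
\item If the losses are random and $\E[\rb_t]\ge\alpha\,\E|\rb_t|$ for all $t$ and some $\alpha\in(0,1]$, then $\E[R(\bu_{1:T})]\le3B/\alpha$ and $\E[\bar C]\le3B/\alpha^2$.
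\item If $f_t(\bp_t)-f_t(\bu_t)\le\rb_t-\kappa\rb_t^2$ on all but $Z$ rounds, for some $\kappa\in(0,1]$, then
\[
\sum_{t=1}^T\big(f_t(\bp_t)-f_t(\bu_t)\big)=O(A)\cdot\bigg(\frac k\kappa+\Big(\frac{kP^2T}\kappa\Big)^{1/3}+\sqrt{(1+P)Z}\bigg).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:imp}. For nonnegative losses $\bar L\le\sum_tf_t(\bu_t)$, so the first part is a small-loss bound in terms of the loss of the mixture. As a bound in $\bar L$, both of its terms are optimal up to logarithmic factors, by Theorem~\ref{thm:lower} with $\eps=k^{-1/2}$.

For the second part, let the experts forecast $\by_t\in[-1,1]^N$ and let the truth be $\bu_t\cdot\by_t$. The player is told only a sign $s_t$ saying whether $\bp_t\cdot\by_t$ was too high, and this sign is flipped independently with probability $(1-\alpha)/2$. Use the losses $\ell_{t,i}=(1+s_ty_{t,i})/2$. The total absolute error is $2\bar C$, so its expectation is $\tO(\sqrt k(1+P)/\alpha^2)$. This is a sparse and drifting counterpart of the contextual search bound of \citet{S26}.

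The condition in the third part holds for exp-concave losses with bounded gradients \citep{HAK07}. The player needs no knowledge of $k$, $P$, $\kappa$ or $Z$, and is not told which rounds are exceptional.

\subsection{General Convex Domains}
The same function $\phi$ governs online convex optimization. Let $\cX$ be a compact convex subset of the unit ball of $\mathbb R^n$. The player picks $\bx_t\in\cX$ and sees a gradient with $\|\bg_t\|_2\le1$. For $\bu_1,\dots,\bu_T\in\cX$, define $\rb_t=\frac12\bg_t\cdot(\bx_t-\bu_t)$ and $P=\sum_{t\ge2}\|\bu_t-\bu_{t-1}\|_2$.

\begin{theorem}\label{thm:ball}
In this setting a version of SketchHedge guarantees \eqref{eq:main} for all competitors, with $k=n$ and $A=O(\ln^4T\,\ln(nT))$. If $\cX$ is the unit ball and $n\ge2$, then Theorem~\ref{thm:lower} holds with $k=n$.
\end{theorem}

The proof is in Appendix~\ref{app:ball}. Theorem~\ref{thm:imp} then applies to the losses $f_t/2$.

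\paragraph{Comparison to previous work.}
The rate $P^{2/3}T^{1/3}$ for exp-concave losses is due to \citet{BW21}. \citet{W26} and \citet{WZZ26} obtain it with a factor $n^{2/3}$, and \citet{Li26} with the sharp factor $n^{1/3}$. These results assume curvature on every round. Theorem~\ref{thm:imp} matches the sharp factor without knowing the curvature, and on the simplex it replaces the dimension by the sparsity. Losses that are curved on all but $Z$ rounds were studied for fixed competitors by \citet{KI24}. They show that a term $\sqrt Z$ is necessary, and attain it when the player has additional information about each loss. From gradients alone, the second order bound of MetaGrad gives $\tO(n/\kappa+\sqrt{nZ})$. We obtain $\tO(n/\kappa+\sqrt Z)$.

\section{Competing with the Best Soft Pruning Tree}\label{sec:tree}
In the tree expert problem \citep{HS97}, an input follows a root-to-leaf path of a given tree of depth $h$, and each edge on the path offers a prediction. Following \citet{FSSW97}, we regard the $N$ edges as experts, awake when traversed. A {\it soft pruning} is a vector $\bu\in[0,1]^N$ that sums to one along every such path. It predicts with the corresponding weighted average. The terminal edges of a pruning give one example. Any average of prunings gives another, and then $m=\|\bu\|_1$ is the average number of leaves.

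Taking $\bu_0=0$ shows that a soft pruning is an $(h,m)$-competitor, however many edges it uses. Consider nonnegative convex losses with subgradients as in Section~\ref{sec:convex}, and let $L^*$ be the total loss of the soft pruning. By Theorem~\ref{thm:imp}, SketchHedge has regret
\[
\tO\Big(h^{1/4}\sqrt{mL^*}+m\sqrt h\Big).
\]
If the losses have constant curvature $\kappa$, the regret is also $\tO(h+(hm^2T)^{1/3})$.

\paragraph{Comparison to other solutions.}
\citet{LS15} compete with each pruning, and hence with the average of their losses. That average can be linear in $T$ when $L^*=0$. Running their algorithm on subgradients does compete with the soft pruning, but through $\sum_{t,i}u_i|r_{t,i}|$, so the bound can remain of order $\sqrt{mT}$. Against a single pruning their method is preferable, since it is efficient and has smaller logarithmic factors.

\appendix
\section{Complete proof of Theorem~\ref{thm:chain}}\label{app:chain}
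Let $\cK_t$ be the set of allowed predictions on round $t$, and view $\cK_t$ and $\cR_t$ in the space of awake coordinates. So that the proof also serves for Theorem~\ref{thm:ball}, we use only the following facts.
\begin{itemize}
\item $\cK_t$ is compact and convex, does not contain the origin, and contains the awake part of $\bu_t$.
\item $\cR_t$ is a compact neighborhood of the origin, and $|\bp\cdot\br|\le1$ on $\cK_t\times\cR_t$.
\item $\br_t\in\cR_t$ and $\bp_t\cdot\br_t=0$.
\end{itemize}
In these terms, $\pi$ is fair if $\E_\pi[\br]$ lies in the cone $\mathcal D_t=\{\by:\bp\cdot\by\le0\text{ for all }\bp\in\cK_t\}$, and $\bw_t$ must be a nonnegative multiple of a point of $\cK_t$. The first lemma controls the total wealth.

\begin{lemma}\label{lem:wealth}
On every round $\pi_t$ and $\bw_t$ exist, and $\sum_\theta\mu_\theta W_{t,\theta}\le1$.
\end{lemma}
\begin{proof}
The total wealth starts at one, and we argue by induction. The fair distributions form a nonempty, convex, weakly compact set, and the objective is continuous, so $\pi_t$ exists. Let $F(\br)=\sum_\theta\mu_\theta W_{t-1,\theta}e_{t,\theta}(\br)$. For fair $\pi$, the derivative of the objective at $\pi_t$ in the direction $\pi-\pi_t$ is
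\[
\sum_\theta\mu_\theta W_{t-1,\theta}\frac{\eta(\E_\pi[z_{t,\theta}]-\E_{\pi_t}[z_{t,\theta}])}{1+\eta\,\E_{\pi_t}[z_{t,\theta}]}=\E_\pi[F]-\sum_\theta\mu_\theta W_{t-1,\theta}.
\]
It is nonpositive, so $\E_\pi[F]\le1$ for every fair $\pi$.

Define $\Gamma(\ba)=\sup\{\E_\pi[F]:\E_\pi[\br]\in\ba+\mathcal D_t\}$, over distributions $\pi$ on $\cR_t$. This function is concave and bounded above, with $\Gamma(0)\le1$. Point masses show that $\Gamma\ge F$ on $\cR_t$, so $\Gamma$ is finite near the origin and has a supergradient $\bw_t$ there. Thus $F(\br)\le\Gamma(\br)\le1+\bw_t\cdot\br$ on $\cR_t$.

For $\by\in\mathcal D_t$ we have $\mathcal D_t\subseteq-\by+\mathcal D_t$, so $\Gamma(0)\le\Gamma(-\by)\le\Gamma(0)-\bw_t\cdot\by$. Hence $\bw_t\cdot\by\le0$ on $\mathcal D_t$. By the bipolar theorem, $\bw_t$ lies in the cone generated by $\cK_t$, which is closed because $\cK_t$ is compact and misses the origin. Finally $\bw_t\cdot\br_t=0$, so the new total wealth is $F(\br_t)\le1$.
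\end{proof}

The second lemma describes the chain.

\begin{lemma}\label{lem:links}
Let $|x|\le1$, and for $j=0,\dots,J'$ let $|x_j-x|\le\eps_j$ and $y_j=S_{2\eps_j}(x_j)$. Then $y_0=0$ and $|x-y_{J'}|\le3\eps_{J'}$. For $j\ge1$ we have $|y_j-y_{j-1}|\le5\eps_j$, and $y_j=y_{j-1}=0$ if $|x|\le\eps_j$. The last two claims use only the assumptions on $x_j$ and $x_{j-1}$.
\end{lemma}
\begin{proof}
By symmetry take $x\ge0$. Since $S_{2\eps_j}$ is nondecreasing, $[x-3\eps_j]_+\le y_j\le[x-\eps_j]_+$. This gives the first two claims. It also puts both $y_j$ and $y_{j-1}$ between $[x-6\eps_j]_+$ and $[x-\eps_j]_+$, which gives the others.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
Fix the whole play of the game and the competitor. We may assume $H(\eps_{J'})<\infty$. For $j=0,\dots,J'$, let $\rho_j$ attain $H(\eps_j)$, and draw $\bv^{j}\sim\rho_j$ independently. Let $z_{t,j}$ be the payoff function of the tests $(j,\eta,\bv^j,\bv^{j-1})$, which does not depend on $\eta$. Below, $\E$ without a subscript averages over these sketches. Define
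\[
M_j=\sum_{t=1}^T\E\big[z_{t,j}(\br_t)-\E_{\pi_t}[z_{t,j}]\big].
\]

We first bound the regret by the $M_j$. Fix $t$ and $\br\in\cR_t$, and put $x=\bu_t\cdot\br$ and $x_j=\bv^j_t\cdot\br$. The assumptions of Lemma~\ref{lem:links} fail with probability at most $(J+1)/T^2\le1/T$. When they hold, no clipping occurs, and $\sum_j5\eps_jz_{t,j}(\br)=y_{J'}$ is within $3\eps_{J'}$ of $x$. When they fail, this sum is still within $6$ of $x$. Therefore
\[
\Big|\bu_t\cdot\br-\sum_{j=1}^{J'}5\eps_j\E[z_{t,j}(\br)]\Big|\le3\eps_{J'}+\frac6T\qquad\text{for all }\br\in\cR_t .
\]
Apply this once at $\br_t$ and once on average under $\pi_t$. Since $\bu_t\cdot\E_{\pi_t}[\br]\le0$, summing over $t$ gives
\begin{equation}\label{eq:split}
R(\bu_{1:T})\le\sum_{j=1}^{J'}5\eps_jM_j+6\eps_{J'}T+12 .
\end{equation}

We next bound $M_j$. Fix $j$ and $\eta$. By Lemma~\ref{lem:wealth}, the mean of $W_{T,(j,\eta,\bv,\bv')}$ under $Q\times Q$ is at most $J^2$. The Donsker--Varadhan inequality and $H(\eps_{j-1})\le H(\eps_j)$ then give
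\[
\E\big[\ln W_{T,(j,\eta,\bv^j,\bv^{j-1})}\big]\le H(\eps_j)+H(\eps_{j-1})+2\ln J\le2H_j .
\]
Since $a-a^2\le\ln(1+a)\le a$ for $|a|\le\frac12$, the left side is at least $\eta M_j-\eta^2\sum_t\E[z_{t,j}(\br_t)^2]$. On a round with $|\rb_t|\le\eps_j$, Lemma~\ref{lem:links} shows that $z_{t,j}(\br_t)=0$ except with probability $2/T^2$. The last sum is thus at most $T_j+1$, and
\[
M_j\le\eta(T_j+1)+2H_j/\eta\qquad\text{for every }\eta\in\{\eps_1,\dots,\eps_J\}.
\]
Let $\eta^*=\sqrt{2H_j/(T_j+1)}$, which is at least $1/T\ge\eps_J$. If $\eta^*\le1$, some available $\eta$ lies in $[\eta^*/2,\eta^*]$ and gives $M_j\le3\sqrt{2H_j(T_j+1)}$. Otherwise $\eta=\frac12$ gives $M_j\le5H_j$. As $H_j\ge1$, in both cases $M_j\le5(\sqrt{H_jT_j}+H_j)$. Substituting in \eqref{eq:split} finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{lemma}\label{lem:round}
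There is an $A_0=O(\ln T\ln(NT))$ such that $\eps_j^2H_j\le A_0\,\phi(\eps_j)$ for every $(k,P)$-competitor and every $j\in[J]$.
\end{lemma}
\begin{proof}
Write $\eps=\eps_j$. Let $\gamma$ be the largest power of two with
\[
\gamma\le\frac{\eps^2}{3\lambda\psi(\eps)}=\frac1{3\lambda}\max\Big\{\eps^2,\frac\eps{\sqrt k}\Big\}.
\]
Then $1/\gamma\le6\lambda\psi(\eps)/\eps^2\le G$, because $\eps\ge1/(2T)$. Draw $\omega_1,\dots,\omega_N$ independently and uniformly from $[0,1)$, and for $t\ge1$ set $v_{t,i}=\gamma\lfloor u_{t,i}/\gamma+\omega_i\rfloor$. This is a sketch. Each $v_{t,i}$ has mean $u_{t,i}$ and variance at most $\gamma u_{t,i}$, and it ranges over an interval of length $\gamma$.

For $\br\in\cR_t$, the error $(\bv_t-\bu_t)\cdot\br$ is a sum of at most $k$ independent centered terms, with total variance at most $\gamma$. By the inequalities of Hoeffding and Bernstein, its magnitude exceeds $\eps$ with probability at most
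\[
2\min\Big\{\exp\Big(-\frac{2\eps^2}{k\gamma^2}\Big),\ \exp\Big(-\frac{\eps^2}{3\gamma}\Big)\Big\}\le2e^{-\lambda}=T^{-2}.
\]
So the law of $\bv$ is $\eps$-accurate.

With a common offset, two numbers $a$ and $a'$ are rounded differently with probability $\min\{1,|a-a'|/\gamma\}$. Comparing $\bu_1$ with zero by way of $\bu_0$, we get $\E[s(\bv)]\le\min\{k,1/\gamma\}+P/\gamma$. Hence
\[
\eps^2\,\E[s(\bv)]\le\min\{k\eps^2,6\lambda\}+6\lambda P\psi(\eps)\le6\lambda\phi(\eps).
\]
The normalizing constant of $Q$ is $(1+\frac1{NT})^{NT}\le e$, so $H(\eps)\le\E[\ln(1/Q(\bv))]\le1+\E[s(\bv)]\ln(NTG)$. Since $\eps^2\le\phi(\eps)$, we can take $A_0=6\lambda\ln(NTG)+\ln J+2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Phi=\sum_t\phi(|\rb_t|)$. Since $\phi$ is nondecreasing, $T_j\phi(\eps_j)\le\Phi$ for each $j$. Theorem~\ref{thm:chain} and Lemma~\ref{lem:round} give
\[
R(\bu_{1:T})\le25J\sqrt{A_0\Phi}+25JA_0\max_{j\le J'}\frac{\phi(\eps_j)}{\eps_j}+6\eps_{J'}T+12 .
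\]
With $J'=J$ we have $\eps_JT\le1$ and $\phi(\eps_j)/\eps_j\le\sqrt k(1+P)$. This gives the first term of the minimum in \eqref{eq:main}.

For the second term we may assume $1+P<T$, since the regret is at most $T$. Choose $J'$ with $\eps_{J'}\le\sqrt{(1+P)/T}<2\eps_{J'}$. Then $\eps_{J'}T\le\sqrt{T(1+P)}$, and $\phi\le1+P$ gives $\phi(\eps_j)/\eps_j\le2\sqrt{T(1+P)}$ for $j\le J'$. In both cases $A=O(J^2A_0)$ suffices.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
Let $\beta=\eps/2$, and let $b$ be the largest power of two with $b\le\min\{k/2,\eps^{-2}\}$. Then $\psi(\eps)/2\le\eps\sqrt b\le1$. Label $2b$ of the experts by pairs $(i,\pm)$ with $i\in[b]$. Let $X$ be a $b\times b$ Hadamard matrix. For $a\in[b]$, let $\bg_a$ have entry $\pm X_{ai}$ at $(i,\pm)$ and zero at the other experts.

For $\sigma\in\{-1,1\}^b$, the vector $\by=\beta X^{-1}\sigma$ has $\|\by\|_2=\beta$, so $\|\by\|_1\le\beta\sqrt b\le1$. Define a distribution on the $2b\le k$ labeled experts by
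\[
u^\sigma_{(i,\pm)}=[\pm y_i]_++\frac{1-\|\by\|_1}{2b}.
\]
It is within $\ell_1$ distance $2\|\by\|_1$ of the uniform distribution on these experts. Therefore
\begin{equation}\label{eq:shatter}
\bg_a\cdot\bu^\sigma=\beta\sigma_a\qquad\text{and}\qquad\|\bu^\sigma-\bu^{\sigma'}\|_1\le2\eps\sqrt b .
\end{equation}

The game has $K=1+\lfloor P/(2\eps\sqrt b)\rfloor$ blocks, and the competitor plays one $\bu^\sigma$ in each. Its total movement is at most $P$. Each block consists of $b$ cells of $m$ rounds, one cell for each $a\in[b]$. The number of cells, $M=Kb$, satisfies
\[
\eps^2M\ge\max\{\eps^2b,\ P\eps\sqrt b/2\}\ge\phi(\eps)/8 .
\]
Leftover rounds have zero losses, and the competitor stays where it is. In cell $a$ the adversary plays $\ell_{t,i}=(1+s_tg_{a,i})/2$ for some $s_t\in[-1,1]$. Writing $c_t=\bg_a\cdot\bp_t$, we have $\rb_t=s_t(c_t-\beta\sigma_a)/2$.

For the first part, draw an independent uniform sign $\xi_t$ on each round. If $|c_t|\le3\beta$, let $s_t=\xi_t$. Otherwise let $s_t=3\beta/c_t$, which makes $\beta\le\rb_t\le2\beta$. In both cases, for either value of $\sigma_a$,
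\[
|\rb_t|\le\eps\qquad\text{and}\qquad\rb_t\ge\tfrac12\xi_tc_t\,{\bf 1}\{|c_t|\le3\beta\}-\tfrac12\beta\sigma_a\xi_t .
\]
The first term on the right has mean zero. Choose $\sigma_a$ opposite to the sign of the sum of the $\xi_t$ over the cell. By Khintchine's inequality, the cell contributes at least $\frac\eps4\sqrt{m/2}$ to the expected regret. If $T\ge M$, take $m=\lfloor T/M\rfloor\ge T/(2M)$. The total is then at least $\frac\eps8\sqrt{MT}\ge\frac1{23}\sqrt{T\phi(\eps)}$. If $T<M$, use only $T$ cells with $m=1$, for a total of at least $\eps T/6$.

For the second part, take $\eps=k^{-1/2}$ and $m=1$, and note that $M\le k(1+P)\le T$. Let $s_t$ be the sign of $c_t$, with $s_t=1$ at zero, and let $\sigma_a=-s_t$. Then $\rb_t\ge\eps/4$ in every cell. Hence $\bar L=0$, and the regret is at least $M\eps/4\ge\phi(\eps)/(32\eps)=\sqrt k(1+P)/32$.
\end{proof}

\section{Proof of Theorem~\ref{thm:imp}}\label{app:imp}
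\begin{proof}
Write $R=R(\bu_{1:T})$. Since $\phi(x)\le\sqrt k(1+P)x$, we have $R\le\sqrt{B\bar C}+B$. Also $\bar C=R+2\bar L$. So if $R\ge B$, then $R^2-3BR\le2B\bar L$, which gives $R\le3B+\sqrt{2B\bar L}$.

For the second part, $\E[\bar C]\le\E[R]/\alpha$ by assumption. Jensen's inequality gives $\E[R]\le\sqrt{B\,\E[R]/\alpha}+B\le\frac12\E[R]+\frac B{2\alpha}+B$, and both claims follow.

For the third part, let $V$ be the sum of $\rb_t^2$ over the rounds that satisfy the condition. By the Cauchy--Schwarz inequality, $\sum_t\phi(|\rb_t|)\le(1+P)Z+kV+P\sqrt{kTV}$. With $a=(A^2P^2kT)^{1/4}$, the quantity to be bounded is at most
\[
R-\kappa V\le\sqrt{A(1+P)Z}+\Big(\sqrt{AkV}-\frac{\kappa V}2\Big)+\Big(aV^{1/4}-\frac{\kappa V}2\Big)+A\sqrt k+A\sqrt kP .
\]
The first bracket is at most $Ak/(2\kappa)$. The second is positive only if $V^{3/4}<2a/\kappa$, so it is at most $(2a^4/\kappa)^{1/3}$. If $\sqrt kP\le T$, then $\sqrt kP\le(kP^2T)^{1/3}$ and we are done. Otherwise $R\le T\le(kP^2T)^{1/3}$.
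\end{proof}

\section{Proof of Theorem~\ref{thm:ball}}\label{app:ball}
\begin{proof}
Append a coordinate equal to $1$ to all predictions, competitors and sketches. Take
\[
\cK_t=\cX\times\{1\},\qquad\cR_t=\{\tfrac12(-\bg,c):\|\bg\|_2\le1,\ |c|\le1\},\qquad\br_t=\tfrac12(-\bg_t,\ \bg_t\cdot\bx_t).
\]
The three facts in Appendix~\ref{app:chain} hold, so Theorem~\ref{thm:chain} applies. The error of a sketch is now $\frac12|(\bv_t-\bu_t)\cdot\bg|$. By the proof of Theorem~\ref{thm:main}, it suffices to establish Lemma~\ref{lem:round} with $k=n$ and $A_0=O(\ln^2T\ln(nT))$. We give a prior for each $\eps=\eps_j$ and let $Q$ be their average. This adds at most $\ln J$ to each relative entropy, which is harmless because $\eps^2\le\phi(\eps)$.

Suppose $\eps\le n^{-1/2}$, so that $\phi(\eps)=n\eps^2+P\sqrt n\,\eps$. Round as in Lemma~\ref{lem:round}, with $\gamma$ the largest power of two that is at most $\eps/\lambda$. Since $\|\bg\|_2\le1$, Hoeffding's inequality bounds the failure probability by $2\exp(-2\eps^2/\gamma^2)\le T^{-2}$. Use the prior proportional to $(2nTG)^{-s(\bv)}$ on sequences whose entries are multiples of $1/G$ in $[-1,1]$. Its normalizing constant is at most $e$. The competitor moves at most $\sqrt nP$ in $\ell_1$, so $\E[s(\bv)]\le n+2\lambda\sqrt nP/\eps\le2\lambda\phi(\eps)/\eps^2$. The relative entropy is at most $1+\E[s(\bv)]\ln(2nTG)$, as required.

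Suppose $\eps>n^{-1/2}$, so that $\phi(\eps)=1+P$. Extend the competitor to $2^J$ rounds by repeating $\bu_T$, and consider the binary tree of dyadic intervals. Let $\ba_I=\bu_1$ for the root, and $\ba_I=\bu_{\min I}-\bu_{\min I'}$ for an interval $I$ with parent $I'$. Then $\bu_t=\sum_{I\ni t}\ba_I$ and $\|\ba_I\|_2\le2$. On each of the $J$ levels below the root the norms sum to at most $P$, so $\sum_I\|\ba_I\|_2^2\le1+2JP$.

Let $m=\lceil2(J+1)\lambda/\eps^2\rceil$. Independently for all $I$ and $i$, let $\hat a_{I,i}$ be the average of $m$ independent variables in $\{-2,2\}$ with mean $a_{I,i}$. Set $\bv_t=\sum_{I\ni t}\hat\ba_I$. Hoeffding's inequality bounds the failure probability by $2\exp(-m\eps^2/(2(J+1)))\le T^{-2}$. Take as prior the law of this construction when all $\ba_I=0$. Each variable has relative entropy at most $a_{I,i}^2/4$ to the uniform distribution on $\{-2,2\}$. By the data processing inequality, the sketch has relative entropy at most $m(1+2JP)/4=O(\ln^3T)\,\phi(\eps)/\eps^2$, as required.

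For the lower bound, let $\bg_a$ be the $a$th coordinate vector, let $\bu^\sigma$ be $\beta\sigma$ padded with zeros, and play the gradient $s_t\bg_a$. Then \eqref{eq:shatter} holds in the Euclidean norm, and the rest of Appendix~\ref{app:lower} is unchanged.
\end{proof}

\end{document}
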